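# Equivalence of Population and Expected Test Utilities by Quantile Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-decomposable classification metric can be optimized for a whole population or for a given test set. Dembczyński et al. (2017) proved that the two goals are asymptotically equivalent, by combining threshold characterizations of both optimal classifiers with a uniform convergence bound. We give a short proof from first principles. The population is cut into $n$ slices of equal probability, which are matched in order with the $n$ test points. Every labeling of the test set then becomes a population classifier of nearly the same utility, with an error bound that does not depend on the labeling. The only probabilistic estimates needed are the variance of an average and Markov's inequality. The argument also gives a version of the theorem that has the optimal rate and does not require a monotonic metric.

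## 1. Introduction

Binary classifiers are often judged by nonlinear functions of the confusion matrix, such as the F-measure or the Jaccard measure. For these metrics it matters whether one averages before or after applying the function. *Population Utility* (PU) applies the metric to the expected confusion matrix (Koyejo et al., 2014; Narasimhan et al., 2014). *Expected Test Utility* (ETU) fixes $n$ test inputs and averages the metric over their unknown labels (Lewis, 1995; Natarajan et al., 2016).

For the F-measure, Ye et al. (2012) showed that the distinction disappears as $n$ grows. The main theorem of Dembczyński et al. (2017, Theorem 1) extends this to all TP monotonic, $p$-Lipschitz metrics. Both works argue that the PU optimum thresholds the conditional probability, that the ETU optimum does too, and that the two utilities are uniformly close over threshold classifiers. In the general theorem, the last step is a deviation bound of Vapnik–Chervonenkis type. More recently, Kotłowski et al. (2026) showed that for concave metrics the mean of the optimal ETU is at most the optimal PU, and they analyzed linear-fractional metrics by a method specific to ratios. They also represent test predictions by a (randomized) classifier, but these results do not cover general $p$-Lipschitz metrics.

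Our proof changes what is being compared. We compare the ETU of a classifier $h$ with the PU of a *different* classifier $h\circ T$, where $T$ sends each input to the test point of the same quantile. This comparison holds for all classifiers at once, so there is no class whose complexity must be controlled.

The tools are classical. The map $T$ is the quantile coupling, and Lemma 1 is the standard estimate of its cost (see Bobkov & Ledoux, 2019). Extending a function from a sample by composing it with a transport map is a device used by García Trillos & Slepčev (2016) for variational problems on point clouds. Averaging out the labels first follows Dembczyński et al. (2017); see also Schultheis et al. (2023). To our knowledge, the coupling has not previously been applied to PU and ETU.

**Contributions:**

- We prove the equivalence theorem in full, with no complexity measure, union bound or exponential inequality, and with no characterization of the PU optimum (Section 3.1).
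- We show that monotonicity of the metric is unnecessary if test predictions are extended to the population through $T$. The expected gaps are then $O(1/\sqrt n)$, and this order is optimal (Section 3.2).

## 2. Preliminaries and Problem Setup

Examples $(x,y)\in X\times\{0,1\}$ are drawn i.i.d. from $\mathbb P$, and $\eta(x)=\mathbb P(y=1\mid x)$. We write $\boldsymbol x=(x_1,\dots,x_n)$ and $\boldsymbol y=(y_1,\dots,y_n)$ for the test sample. The letter $z$ denotes a fresh input, and $\mathbb P_z,\mathbb E_z$ refer to $z$ alone, with the sample held fixed. For a classifier, that is, a measurable map $h\colon X\to\{0,1\}$, let

$$u(h)=\mathbb E_z[h(z)\eta(z)],\qquad v(h)=\mathbb E_z[h(z)],\qquad p=\mathbb E_z[\eta(z)],$$

$$\widehat u(h)=\frac1n\sum_{i=1}^n h(x_i)y_i,\qquad \widehat v(h)=\frac1n\sum_{i=1}^n h(x_i),\qquad \widehat p=\frac1n\sum_{i=1}^n y_i .$$

A metric is a bounded function $\Phi(u,v,p)$ on the feasible triples, meaning those that come from a confusion matrix.

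We will repeatedly use one estimate. An average $\bar\xi$ of $n$ independent $[0,1]$-valued variables has variance at most $1/(4n)$, so

$$\mathbb E\,\big|\bar\xi-\mathbb E\bar\xi\big|\le\frac1{2\sqrt n}. \tag{1}$$

### 2.1. Definitions of PU and ETU

**Definition 1 (PU).** *The population utility of $h$ is $\Phi_{\rm PU}(h)=\Phi(u(h),v(h),p)$. We fix an arbitrary maximizer $h^*_{\rm PU}$ over all classifiers.*

**Definition 2 (ETU).** *The expected test utility of $h$ on $\boldsymbol x$ is $\Phi_{\rm ETU}(h)=\mathbb E_{\boldsymbol y|\boldsymbol x}\big[\Phi(\widehat u(h),\widehat v(h),\widehat p)\big]$. A maximizer over all classifiers, which depends on $\boldsymbol x$, is denoted by $h^*_{\rm ETU}$.*

### 2.2. Well-behaved Metrics and Distributions

The following three conditions are those of Dembczyński et al. (2017).

**Definition 3 (TP monotonicity).** *$\Phi$ is TP monotonic if it is strictly increasing in $u$ for fixed $v$ and $p$.*

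**Definition 4 ($p$-Lipschitzness).** *$\Phi$ is $p$-Lipschitz if there are constants $L_p$, depending only on $p$, such that for all feasible triples*

$$|\Phi(u,v,p)-\Phi(u',v',p')|\le L_p\big(|u-u'|+|v-v'|+|p-p'|\big). \tag{2}$$

The original definition has one constant per coordinate, and $L_p$ is their maximum. We only apply (2) with $p$ equal to the true class prior, and we write $L=L_p$.

**Assumption 1.** *The distribution of $\eta(z)$ has a density on $[0,1]$.*

ETU depends only on the $n$ test predictions. To speak of the PU of $h^*_{\rm ETU}$, one must say how these predictions extend to $X$. Dembczyński et al. (2017, Section 3.1) take $h^*_{\rm ETU}$ in the class

$$\mathcal H=\{\mathbb 1_{\eta(\cdot)\ge\tau}:\tau\in[0,1]\}.$$

This is possible by the probability ranking principle (Lewis, 1995; Natarajan et al., 2016). We include the usual exchange argument for completeness.

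**Proposition 1.** *If $\Phi$ is TP monotonic and Assumption 1 holds, then almost surely every ETU maximizer agrees on $\boldsymbol x$ with a member of $\mathcal H$.*

*Proof.* Almost surely the numbers $\eta_i=\eta(x_i)$ are distinct and less than $1$. Suppose that a maximizer predicts $0$ at $x_i$ and $1$ at $x_j$, where $\eta_i>\eta_j$. Exchange these two predictions, which preserves $\widehat v$, and condition on the other $n-2$ labels.

If $y_i=y_j$, the metric does not change. The outcomes $(y_i,y_j)=(1,0)$ and $(0,1)$ share the same $\widehat p$. In the first, $\widehat u$ rises from some value $a$ to $a+1/n$, so the metric gains some $d>0$. In the second, $\widehat u$ falls from $a+1/n$ to $a$, so the metric loses the same $d$. The expected gain is

$$\eta_i(1-\eta_j)d-\eta_j(1-\eta_i)d=(\eta_i-\eta_j)d>0,$$

a contradiction. We can therefore take $\tau$ to be the least $\eta_i$ with a positive prediction, or $\tau=1$ if there is none. □

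**Remark 1.** Some convention on the extension is necessary. Under Assumption 1 the test inputs lie in a null set. Setting an ETU maximizer to zero outside that set preserves its ETU but gives $u=v=0$, and hence population F-measure zero for every $n$.

## 3. Equivalence of PU and ETU

Throughout this section, $\Phi$ is $p$-Lipschitz and Assumption 1 holds. Section 3.1 proves the equivalence theorem. Section 3.2 gives refinements that the proof does not rely on.

### 3.1. Asymptotic Equivalence

The idea is to let each test point stand for one $n$-th of the population. Let $F$ be the distribution function of $\eta(z)$. Since $F$ is continuous, the *rank* $\rho(z)=F(\eta(z))$ is uniform on $[0,1]$. Sort the test inputs so that $\eta(x_{(1)})\le\dots\le\eta(x_{(n)})$, and define

$$Tz=x_{(i)}\qquad\text{when}\qquad \frac{i-1}{n}<\rho(z)\le\frac in,$$

with rank $0$ assigned to $i=1$. Then $Tz$ is uniformly distributed on the test sample, and $\eta(Tz)$ is a non-decreasing function of $\eta(z)$.

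The first lemma says that $T$ moves points only a little. We will use it for $f=\eta$ and $f=\rho$.

**Lemma 1.** *Let $f\colon X\to[0,1]$ be a fixed non-decreasing function of $\eta$, and let $W_f=\mathbb E_z|f(z)-f(Tz)|$. Then $\mathbb E_{\boldsymbol x}W_f\le 1/(2\sqrt n)$.*

*Proof.* Both $f(z)$ and $f(Tz)$ are non-decreasing in $\eta(z)$. So for each $t$, one of the events $\{f(z)>t\}$ and $\{f(Tz)>t\}$ contains the other, and the probability that exactly one occurs is the absolute difference of their probabilities. Since $|a-b|=\int_0^1|\mathbb 1_{a>t}-\mathbb 1_{b>t}|\,dt$ for $a,b\in[0,1]$,

$$W_f=\int_0^1\Big|\,\mathbb P_z\big(f(z)>t\big)-\frac1n\sum_{i=1}^n\mathbb 1_{f(x_i)>t}\Big|\,dt. \tag{3}$$

Take the expectation over $\boldsymbol x$ and apply (1) for each $t$. □

The second lemma transfers test predictions to the population.

**Lemma 2.** *For every sample $\boldsymbol x$ and every classifier $h$,*

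$$\big|\Phi_{\rm ETU}(h)-\Phi_{\rm PU}(h\circ T)\big|\le A:=L\Big(2W_\eta+\frac1{\sqrt n}\Big).$$

*Proof.* Since $Tz$ is uniform on the sample, $\widehat v(h)=v(h\circ T)$ and

$$\mathbb E_{\boldsymbol y|\boldsymbol x}\,\widehat u(h)=\mathbb E_z[h(Tz)\,\eta(Tz)].$$

The right side is within $W_\eta$ of $\mathbb E_z[h(Tz)\,\eta(z)]=u(h\circ T)$. The labels are independent given $\boldsymbol x$, so (1) yields

$$\mathbb E_{\boldsymbol y|\boldsymbol x}\big|\widehat u(h)-u(h\circ T)\big|\le W_\eta+\frac1{2\sqrt n}.$$

The case $h\equiv1$ gives the same bound for $\mathbb E_{\boldsymbol y|\boldsymbol x}|\widehat p-p|$. Now apply (2). □

We can now prove the theorem of Dembczyński et al. (2017), with an explicit sample size.

**Theorem 1.** *Let $\Phi$ be TP monotonic and $p$-Lipschitz, and let Assumption 1 hold. Let $\epsilon,\delta>0$ and $n\ge(8L/(\epsilon\delta))^4$. With probability at least $1-\delta$ over $\boldsymbol x$, the class $\mathcal H$ contains an ETU maximizer, and every such maximizer $h^*_{\rm ETU}$ satisfies*

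$$\big|\Phi_{\rm PU}(h^*_{\rm ETU})-\Phi_{\rm PU}(h^*_{\rm PU})\big|\le\epsilon
\qquad\text{and}\qquad
\big|\Phi_{\rm ETU}(h^*_{\rm ETU})-\Phi_{\rm ETU}(h^*_{\rm PU})\big|\le\epsilon .$$

All ETU maximizers have the same ETU, so the second inequality also covers those outside $\mathcal H$.

*Proof.* Existence is Proposition 1. Write $h=h^*_{\rm ETU}$, and let $B=|\Phi_{\rm ETU}(h^*_{\rm PU})-\Phi_{\rm PU}(h^*_{\rm PU})|$. By Lemma 2,

$$\big[\Phi_{\rm PU}(h^*_{\rm PU})-\Phi_{\rm PU}(h\circ T)\big]+\big[\Phi_{\rm ETU}(h)-\Phi_{\rm ETU}(h^*_{\rm PU})\big]\le A+B. \tag{4}$$

Lemma 1 gives $\mathbb E A\le 2L/\sqrt n$. Since $h^*_{\rm PU}$ does not depend on the sample, (2) and three applications of (1) give $\mathbb E B\le 3L/(2\sqrt n)$.

It remains to replace $h\circ T$ by $h=\mathbb 1_{\eta\ge\tau}$. If $h(z)\ne h(Tz)$, then $F(\tau)$ lies between $\rho(z)$ and $\rho(Tz)$. For any $r>0$, this forces $|\rho(z)-F(\tau)|\le r$ or $|\rho(z)-\rho(Tz)|>r$. By uniformity of $\rho(z)$ and Markov's inequality,

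$$\mathbb P_z\big(h(z)\ne h(Tz)\big)\le 2r+W_\rho/r .$$

The replacement changes each of $u$ and $v$ by at most this probability, so it changes the PU by at most $C:=2L(2r+W_\rho/r)$. With $r=\frac12n^{-1/4}$, Lemma 1 gives $\mathbb E C\le4Ln^{-1/4}$. From (4),

$$\big[\Phi_{\rm PU}(h^*_{\rm PU})-\Phi_{\rm PU}(h)\big]+\big[\Phi_{\rm ETU}(h)-\Phi_{\rm ETU}(h^*_{\rm PU})\big]\le A+B+C .$$

Both brackets are non-negative by optimality. The right side does not depend on the choice of $h$, and its mean is at most $8Ln^{-1/4}\le\epsilon\delta$. By Markov's inequality, it exceeds $\epsilon$ with probability at most $\delta$. □

**Remark 2.** TP monotonicity was used only to ensure that $\mathcal H$ contains an ETU maximizer. Assumption 1 was used only through the continuity of $F$. The form of $h^*_{\rm PU}$ played no role.

### 3.2. Finite Sample Regime

The original theorem asserts no rate, and in the last step above we favored brevity over sharpness. That step, which is the source of $n^{-1/4}$, disappears if the test predictions are extended through $T$. Given $h$, let $h^\circ$ equal $h$ on the null set $\{z:\eta(z)\in\{\eta(x_1),\dots,\eta(x_n)\}\}$, and let it equal $h\circ T$ elsewhere.

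**Theorem 2.** *Let $\Phi$ be $p$-Lipschitz, not necessarily TP monotonic, and let Assumption 1 hold. For every ETU maximizer $h$, the classifier $h^\circ$ is also an ETU maximizer, and*

$$\big|\Phi_{\rm PU}(h^\circ)-\Phi_{\rm PU}(h^*_{\rm PU})\big|+\big|\Phi_{\rm ETU}(h^\circ)-\Phi_{\rm ETU}(h^*_{\rm PU})\big|\le A+B,
\qquad \mathbb E[A+B]\le\frac{7L}{2\sqrt n}.$$

*Proof.* The classifier $h^\circ$ has the ETU of $h$ and the PU of $h\circ T$. The claim is therefore (4), whose brackets are non-negative and whose derivation used neither monotonicity nor thresholds. □

**Example.** The order $1/\sqrt n$ cannot be improved, even for TP monotonic metrics. Let $x$ be uniform on $[0,1]$, with $\eta(x)=x$ and $\Phi(u,v,p)=u-2|v-\frac12|$. For a given $v$, the largest value of $u$ is $v-v^2/2$, so $h^*_{\rm PU}=\mathbb 1_{x\ge1/2}$ is optimal. Let $n$ be even and put $s=|\widehat v(h^*_{\rm PU})-\frac12|$. Changing $ns$ test predictions removes the penalty $2s$ and lowers $\widehat u$ by at most $s$. Hence

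$$\Phi_{\rm ETU}(h^*_{\rm ETU})-\Phi_{\rm ETU}(h^*_{\rm PU})\ge s .$$

Since $n\widehat v(h^*_{\rm PU})$ is binomial with parameters $n$ and $\frac12$, we have $\mathbb E s\sim1/\sqrt{2\pi n}$.

Exponential tails for threshold classifiers can also be recovered from identity (3). The next proposition, proved in Appendix A, is the only place where we import a concentration inequality.

**Proposition 2.** *For $\delta\in(0,1)$, with probability at least $1-\delta$ over $\boldsymbol x$, all $h\in\mathcal H$ satisfy*

$$\big|\Phi_{\rm ETU}(h)-\Phi_{\rm PU}(h)\big|\le3L\sqrt{\frac{\log(2/\delta)}{2n}}+\frac L{\sqrt n}.$$

This implies the bound in Lemma 1 of Dembczyński et al. (2017) and removes its leading term $4L\sqrt{2\log(n+1)/n}$.

## 4. Conclusions and Future Work

The equivalence of PU and ETU follows from matching the population to the test set in order of conditional probability. The cost of this one matching controls all labelings at once, and a variance computation bounds that cost. Lemma 2 uses only the fact that $Tz$ is uniform on the sample, which suggests trying the same approach for multiclass and multilabel metrics. There the conditional probabilities are vectors, and Lemma 1 would have to be replaced by a transport estimate in higher dimension.

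## A. Proof of Proposition 2

Let $F_n$ be the empirical distribution function of $\eta(x_1),\dots,\eta(x_n)$, and let $D=\sup_t|F_n(t)-F(t)|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(D>\lambda)\le2e^{-2n\lambda^2}$ for all $\lambda>0$.

If $f$ is a non-decreasing function of $\eta$, each set $\{f>t\}$ has the form $\{\eta>c\}$ or $\{\eta\ge c\}$. The integrand in (3) is then at most $D$, and so

$$\Big|\mathbb E_zf(z)-\frac1n\sum_{i=1}^n f(x_i)\Big|\le W_f\le D .$$

For $h\in\mathcal H$, apply this to $f=h\eta$, $f=h$ and $f=\eta$. It shows that the conditional means of $\widehat u(h)$, $\widehat v(h)$ and $\widehat p$ given $\boldsymbol x$ are within $D$ of $u(h)$, $v(h)$ and $p$, respectively. Applying (1) to the labels in $\widehat u(h)$ and $\widehat p$, and then (2), gives

$$\big|\Phi_{\rm ETU}(h)-\Phi_{\rm PU}(h)\big|\le3LD+\frac L{\sqrt n}.$$

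Taking $\lambda=\sqrt{\log(2/\delta)/(2n)}$ completes the proof. □
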